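# Local search meets node-connectivity: Survivable networks with degree violation independent of $n$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study degree-bounded survivable network design with general node-connectivity requirements. The input is an undirected graph, a requirement $r(u,w)\le k$ for every pair of nodes, and a degree bound $B_v\ge 1$ for every node. We seek a subgraph that has $r(u,w)$ internally disjoint paths between each pair and respects the bounds. The best previous algorithms exceed the bounds by a factor $O(k^3\log n)$, even when there are no edge costs.

We show that the violation need not depend on $n$. Whenever a solution exists, our deterministic polynomial-time algorithm meets all requirements with degree $O(k^{13})\cdot B_v$ at every node $v$. For every fixed $k$ this is a constant-factor approximation of the minimum possible maximum degree. With nonnegative edge costs, a randomized algorithm achieves degrees $O(k^{15})\cdot B_v$ and keeps the previous cost ratio $O(k^3\log n)$.

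The deterministic algorithm is a local search and solves no linear program. It makes large edge exchanges tentatively and recursively repairs the nodes they overload. The analysis rests on a bound for the number of critical edges that does not deteriorate with the number of pending exchanges.

**Keywords:** approximation algorithms, survivable network design, node-connectivity, degree bounds, local search

## 1. INTRODUCTION

### 1.1 Formulation

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and $m$ edges, and let $1\le k<n$. Every pair of distinct nodes has a requirement $r(u,w)\in\{0,\dots,k\}$, and every node has a positive integer bound $B_v$. A set $H\subseteq E$ is *feasible* if $(V,H)$ contains $r(u,w)$ internally node-disjoint $u$–$w$ paths for every pair. The *degree-bounded survivable network problem* asks for a feasible $H$ with $\deg_H(v)\le B_v$ for all $v$.

When costs $c:E\to\mathbb{R}_{\ge0}$ are given, $\mathtt{opt}$ denotes the least cost of such a set. A *demand node* is a node that occurs in a positive requirement, and $\tau\ge2$ is the number of demand nodes. The problem contains Hamiltonian path, so efficient algorithms must be allowed to exceed the bounds.

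### 1.2 Previous work and our result

Local search was the first successful tool for degree bounds. Fürer and Raghavachari [8] used it to find Steiner trees whose maximum degree is within one of optimal. Klein et al. [10] treated forests and two-edge-connected subgraphs, with a logarithmic additive loss and quasi-polynomial running time. Könemann and Ravi [11] combined it with the primal-dual method. Without solving a linear program, they obtained spanning trees of cost $O(\mathtt{opt})$ and degrees $O(B_v+\log n)$ for nonuniform bounds.

Iterative rounding later removed the dependence on $n$ for spanning trees [15] and for all edge-connectivity requirements [13, 14]. It did the same for element-connectivity and for the spanning, rooted and subset cases of node-connectivity [5, 7]. For general node-connectivity requirements, Fukunaga, Nutov and Ravi proved the following.

**THEOREM 1 (SEE [7]).** *There is a randomized polynomial-time algorithm that, given an instance that has a solution, computes a feasible $H$ such that*

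1. $\deg_H(v)=O(k^3\log\tau)\cdot(B_v+k)$ *for all $v\in V$, and*
2. $c(H)=O(k^3\log\tau)\cdot\mathtt{opt}$.

The element-connectivity algorithm of Ene and Vakilian [5] replaces $B_v+k$ by $B_v$. The logarithm comes from the decomposition of Chuzhoy and Khanna [4]. That method outputs the union of $\Theta(k^3\log\tau)$ subgraphs, each of which may use the entire bound of a node. To our knowledge, no degree guarantee depending on $k$ alone was known for general requirements, even without costs.

Our main result is such a guarantee. It holds relative to the standard relaxation (LP) of Section 2.1, which has a solution whenever the instance does.

**THEOREM 2.** *There is a deterministic combinatorial algorithm, running in time polynomial in $n$, that either correctly reports that (LP) has no solution, or computes a feasible $H$ with*
$$\deg_H(v)=O(k^{13})\cdot B_v\quad\text{for all } v\in V.$$

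Trying all uniform bounds gives an $O(k^{13})$-approximation of the least maximum degree of a feasible subgraph. Costs can be included without worsening the cost ratio of Theorem 1.

**THEOREM 3.** *There is a randomized algorithm with expected polynomial running time that, given an instance with nonnegative costs that has a solution, computes a feasible $H$ such that*

1. $\deg_H(v)=O(k^{15})\cdot B_v$ *for all $v\in V$, and*
2. $c(H)=O(k^3\log\tau)\cdot\mathtt{opt}$.

We have not optimized the exponents or the constants. The new degree bounds improve on the old ones when $k$ is at most a small power of $\log\tau$, and in particular for every fixed $k$. The logarithm in the cost ratio remains.

A substantial dependence on $k$ is necessary. Lau et al. [13] rule out a violation factor $2^{\log^{1-\epsilon}n}$ for large $k$, unless NP has quasi-polynomial algorithms. In Section 4.2 we observe that a purely additive guarantee is impossible already for $k=6$, unless P = NP.

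Several ideas are borrowed. From [8, 11] we take the principle that a set of high-degree nodes at which local search is stuck certifies a lower bound. As in [11], we measure such a set by the sum of its bounds. Tentative moves and blockers go back to Haxell [9], and handling them in geometrically growing batches follows Annamalai, Kalaitzis and Svensson [2]. We use the node sampling of [4], but for Theorem 2 only in the analysis, in the spirit of Bodwin and Patel [3].

The main new ingredient is Lemma 2. It lets us keep all pending exchanges reversible at a price that does not depend on their number.

Section 2 reviews the cut formulation. Section 3 presents the algorithm and proves Theorem 2. Section 4 treats costs and the lower bound.

## 2. A CUT FORMULATION OF NODE-CONNECTIVITY

For $S\subseteq V$, let $E(S)$ be the set of edges with *at least one* end in $S$, and let $B(S)=\sum_{v\in S}B_v$. Note that $|S|\le B(S)$. We identify edge sets with their incidence vectors, and write $x(F)=\sum_{e\in F}x_e$.

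### 2.1 The relaxation

A *cut* is a map $X:V\to\{-1,0,1\}$. Nodes of value $1$ are *inside* $X$, nodes of value $-1$ are *outside*, and nodes of value $0$ form the *boundary* $\Gamma(X)$. An edge *crosses* $X$ if one end is inside and the other is outside. We write $\delta(X)$ for the set of crossing edges. Cuts are the set-pairs of Frank and Jordán [6] in different notation.

For $x\in\mathbb{R}^E$ put $o_x(X)=|\Gamma(X)|+x(\delta(X))$. By Menger's theorem, an edge set is feasible exactly when its incidence vector satisfies
$$o_x(X)\ge r(u,w)\quad\text{for every cut $X$ with $u$ inside and $w$ outside.}\tag{1}$$
We call any $x\in[0,1]^E$ that satisfies (1) *fractionally feasible*. The relaxation of our problem is
$$x\text{ is fractionally feasible},\qquad x(E(\{v\}))\le B_v\quad\forall v\in V.\tag{LP}$$
Feasibility of an edge set can be tested by maximum flow computations, and it is preserved when edges are added.

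### 2.2 Three inequalities for cuts

Let $X\wedge X'$ and $X\vee X'$ denote the pointwise minimum and maximum. Their boundaries are contained in $\Gamma(X)\cup\Gamma(X')$.

An *order function* $o$ is given by nonnegative weights on nodes and edges: $o(X)$ is the total weight of $\Gamma(X)$ and $\delta(X)$. Clearly $o(-X)=o(X)$. The following uncrossing facts are standard, and we include their short proofs.

**LEMMA 1.** *Every order function satisfies the following.*

(a) $o(X\wedge X')+o(X\vee X')\le o(X)+o(X')$.

(b) $o(X\wedge X')+o(X\wedge(-X'))\le o(X)+2o(X')$.

(c) *For cuts $X_0,\dots,X_p$, the cuts $Z_i=X_i\wedge\bigwedge_{j\ne i}(-X_j)$ have pairwise disjoint insides, and $\sum_i o(Z_i)\le\sum_i o(X_i)$.*

PROOF. It suffices to compare the contributions of one node or one edge of unit weight.

(a) A node contributes equally to both sides. An edge $ab$ contributes $\max\{0,|X(a)-X(b)|-1\}$ to $o(X)$. This is a convex function of $X(a)-X(b)$, and hence is submodular.

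(b) A node of $\Gamma(X')$ or an edge of $\delta(X')$ contributes at most $2$ on the left. Any other node is outside one of the two cuts on the left, and has its $X$-value in the other.

Any other edge crosses $X\wedge X'$ only if it crosses $X$ and its end inside $X$ is inside $X'$. It crosses $X\wedge(-X')$ only if it crosses $X$ and that same end is outside $X'$. At most one of these occurs.

(c) A node inside $Z_i$ is outside every $X_j$ with $j\ne i$, which gives disjointness.

Consider a node $z$. If $z$ is inside no $X_j$, then $z\in\Gamma(Z_i)$ implies $z\in\Gamma(X_i)$. If $z$ is inside $X_j$, it can lie only in the boundary of $Z_j$, and then it lies in the boundary of some other $X_i$.

Now suppose an edge $ab$ crosses $Z_i$ with $a$ inside. Then $b$ is outside $X_i$ or inside some $X_j$ with $j\ne i$, so $ab$ crosses $X_i$ or $X_j$. The edge crosses at most one further cut $Z_h$. In that case $b$ is inside $Z_h$, and $ab$ crosses both $X_i$ and $X_h$. $\square$

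## 3. DEGREE-BOUNDED SURVIVABLE NETWORKS

We use the parameters
$$\alpha=30k^4,\quad \beta=6k^3,\quad g=40\beta^2,\quad \ell=40\alpha,\quad K=320\,\beta g\ell=O(k^{13}).$$
A node $v$ is *overloaded* in an edge set $U$ if $\deg_U(v)>KB_v$.

To reduce the degrees in a set $S$, we look for an exchange that removes a large set $R$ of edges at $S$ and adds a set $P$ of edges elsewhere. Adding $P$ may overload a new set $Q$, so we keep $R$ for the moment and first work recursively on $Q$. Once $Q$ has become small, we withdraw the edges of $P$ that still touch it and delete as much of $R$ as possible.

The recursion must therefore leave two options open: deleting $R$, and withdrawing the new edges at $Q$. We record such options as follows. Let $\mathcal A$ be a nonempty family of edge sets. A set $H$ is *$\mathcal A$-safe* if $H\setminus A$ is feasible for every $A\in\mathcal A$. An edge $e$ of an $\mathcal A$-safe set $H$ is *critical* if $H-e$ is not $\mathcal A$-safe. For $\mathcal A=\{\emptyset\}$, safety is ordinary feasibility.

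**Algorithm 1.** $\mathtt{Relieve}(U_0,S,\mathcal A)$ removes most edges at $S$ and preserves $\mathcal A$-safety.

1. $t\leftarrow|U_0\cap E(S)|$.
2. Choose an exchange $(R,P)$ as described in Section 3.1.
3. $U\leftarrow U_0\cup P$.
4. Let $Q$ be the set of nodes of $V\setminus S$ that are overloaded in $U$. Put $N\leftarrow P\cap E(Q)$ and $q\leftarrow|U\cap E(Q)|$.
5. If $q>4\ell t$, set $U\leftarrow\mathtt{Relieve}\big(U,\ S\cup Q,\ \{R\}\cup\{A\cup N:A\in\mathcal A\}\big)$ and go to step 4.
6. $H\leftarrow U\setminus N$.
7. For each $e\in R$ in turn, delete $e$ from $H$ if the result is $\mathcal A$-safe.
8. Return $H$.

The *main loop* starts with $U=E$. As long as the set $S$ of nodes overloaded in $U$ is nonempty, it replaces $U$ by $\mathtt{Relieve}(U,S,\{\emptyset\})$.

All our estimates come from one lemma, which we prove in Section 3.4. Its bound does not involve the number of sets in $\mathcal A$.

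**LEMMA 2.** *Let $H$ be $\mathcal A$-safe, let $D=\bigcup_{A\in\mathcal A}A$, and let $T\subseteq V$ contain both ends of every edge of $D$. Let $F\subseteq(H\setminus D)\cap E(T)$ consist of critical edges. Then every fractionally feasible $x$ satisfies*
$$|F|\le\alpha|T|+\beta\mu,\qquad\text{where }\mu=x\big(E\setminus(H\setminus F)\big).\tag{2}$$

### 3.1 Choosing the exchange

Let $U_0$ be feasible. We start with $R=P=\emptyset$ and repeat the following *improvement step*.

Put $Y=\{v:\deg_P(v)\ge gB_v\}$ and $E'=E\setminus E(S\cup Y)$. Look for an edge $e\in(U_0\cap E(S))\setminus R$ such that $(U_0\cup P\cup E')\setminus(R+e)$ is feasible. If there is none, stop. Otherwise:

- Choose an inclusion-minimal $P'\subseteq E'$ such that $(U_0\cup P\cup P')\setminus(R+e)$ is feasible.
- Add $e$ to $R$.
- Replace $P$ by an inclusion-minimal subset of $P\cup P'$ for which $(U_0\cup P)\setminus R$ is feasible.

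There are at most $t=|U_0\cap E(S)|$ improvement steps.

**LEMMA 3.** *The resulting pair $(R,P)$ has the following properties.*

(a) *$R\subseteq U_0\cap E(S)$, the set $P$ is disjoint from $U_0\cup E(S)$, and $(U_0\cup P)\setminus R$ is feasible.*

(b) *$\deg_P(v)\le2gB_v$ for all $v$.*

(c) *If (LP) has a solution, then $|(U_0\cap E(S))\setminus R|\le2\alpha B(S)+t/10$.*

PROOF. By minimality, each $P'$ is disjoint from the current $U_0\cup P$. Part (a) then follows from the construction. For the other parts we apply Lemma 2 three times, always with $\mathcal A=\{\emptyset\}$.

*One step adds few edges at any node.* Fix an improvement step and a node $y$, and let $P$ and $R$ have their values before the step. Take
$$H=(U_0\cup P\cup P')\setminus(R+e),\quad T=\{y\},\quad F=P'\cap E(\{y\}),\quad x=(U_0\cup P)\setminus R.$$
The edges of $F$ are critical because $P'$ is minimal. The only edge of $x$ missing from $H\setminus F$ is $e$. Hence $\deg_{P'}(y)\le\alpha+\beta\le g$. Since $P'$ avoids $Y$, part (b) follows.

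*The final set $Y$ is small.* From now on $P$, $R$, $Y$ and $E'$ have their final values. Take
$$H=(U_0\cup P)\setminus R,\quad T=Y,\quad F=P\cap E(Y),\quad x=U_0.$$
The edges of $F$ are critical because $P$ is minimal, and $\mu=|R|\le t$. Thus $gB(Y)/2\le|F|\le\alpha B(Y)+\beta t$. Since $g\ge4\alpha$, we obtain $B(Y)\le4\beta t/g$.

*Few edges at $S$ resist removal.* Let $x$ solve (LP), and take
$$H=(U_0\cup P\cup E')\setminus R,\quad T=S,\quad F=(U_0\cap E(S))\setminus R.$$
The edges of $F$ are critical by the stopping rule. Since $H\setminus F\supseteq E'$, we have $\mu\le x(E(S\cup Y))\le B(S)+B(Y)$. Therefore
$$|F|\le(\alpha+\beta)B(S)+4\beta^2t/g\le2\alpha B(S)+t/10.\qquad\square$$

### 3.2 Analysis: Performance guarantee

In this section and the next we assume that (LP) has a solution. Consider a call $\mathtt{Relieve}(U_0,S,\mathcal A)$, and put $t=|U_0\cap E(S)|$ and $D=\bigcup_{A\in\mathcal A}A$. The call is *admissible* if

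- (A1) $U_0$ is $\mathcal A$-safe and $D\subseteq E(S)$;
- (A2) no node of $V\setminus S$ is overloaded in $U_0$;
- (A3) $t>0$, $\;B(S)\le4t/K$, and $|D|\le t/\ell$.

**LEMMA 4.** *An admissible call terminates and returns an $\mathcal A$-safe set $H$ in which no node of $V\setminus S$ is overloaded. Moreover, $H\cap E(S)\subseteq U_0$ and*
$$|H\cap E(S)|\le t/4.\tag{3}$$

PROOF. We use induction on $m-t$. Every node of $Q$ is overloaded, so $KB(Q)\le2q$. With Lemma 3(b), this shows that after each execution of step 4,
$$B(Q)\le2q/K\qquad\text{and}\qquad|N|\le2gB(Q)\le4gq/K.\tag{4}$$
In Section 3.3 we use the induction hypothesis to show that the loop in steps 4 and 5 terminates, and that the following holds after each execution of step 4:
$$\begin{gathered}U\setminus R\text{ is feasible},\qquad U\setminus N\text{ is }\mathcal A\text{-safe},\\ U\cap E(S)\subseteq U_0,\qquad U\cap E(Q)\subseteq U_0\cup P.\end{gathered}\tag{Inv}$$

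Let $U$, $Q$, $N$ and $q$ have their values at the end of the loop, and let $H$ be the returned set. By (Inv) and step 7, $H$ is $\mathcal A$-safe and $H\cap E(S)\subseteq U_0$.

A node not in $S\cup Q$ is not overloaded in $U$, and hence not in $H$. After step 6, a node of $Q$ has only edges of $U_0$, so it is not overloaded by (A2).

It remains to prove (3). The edges of $F=(H\cap R)\setminus D$ are critical in $H$ by step 7. Apply Lemma 2 with $x=U\setminus R$, and with $T$ consisting of $S$ and the ends of the edges of $D$. Each edge of $D$ has an end in $S$, so $|T|\le B(S)+|D|$. Also $H\setminus F\supseteq U\setminus(R\cup N)$, so $\mu\le|N|$. Consequently
$$|H\cap R|\le|D|+|F|\le\alpha B(S)+2\alpha|D|+\beta|N|.$$
Adding the bound of Lemma 3(c) gives
$$|H\cap E(S)|\le\frac t{10}+3\alpha B(S)+2\alpha|D|+\beta|N|.$$
By (A3), $3\alpha B(S)\le12\alpha t/K\le t/20$ and $2\alpha|D|\le t/20$. Since the loop has ended, $q\le4\ell t$, and (4) gives $\beta|N|\le16\beta g\ell t/K=t/20$. The four terms sum to at most $t/4$. $\square$

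Now consider the main loop. The initial set $E$ is feasible because (LP) has a solution. Each call is admissible, since $D=\emptyset$ and $KB(S)\le2t$. By Lemma 4, the call overloads no new node and reduces the number of edges at overloaded nodes by a factor of at least four. After $O(\log m)$ rounds no node is overloaded. This is the degree guarantee of Theorem 2.

### 3.3 Proof of (Inv)

At the first execution of step 4 we have $U=U_0\cup P$ and $U\setminus N\supseteq U_0$. Hence (Inv) follows from Lemma 3(a) and (A1).

Suppose (Inv) holds and $q>4\ell t$. We first check that the call in step 5 is admissible. Write $t'=|U\cap E(S\cup Q)|$ and $D'=D\cup R\cup N$ for its parameters. Then $q\le t'\le q+t$.

Condition (A1) follows from the first two parts of (Inv) and from $D'\subseteq E(S\cup Q)$. Condition (A2) holds by the definition of $Q$. For (A3), we use (4) and $K\ge8g\ell$ to get
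$$B(S\cup Q)\le\frac{4t+2q}{K}\le\frac{4t'}{K},\qquad
|D'|\le2t+\frac{4gq}{K}\le\frac{q}{2\ell}+\frac{q}{2\ell}\le\frac{t'}{\ell}.$$

Since $t'>t$, the induction hypothesis applies to this call. Let $\widetilde U$ be its output, and let $\widetilde Q$, $\widetilde N$ and $\widetilde q$ be the values then computed in step 4.

Every node overloaded in $\widetilde U$ lies in $S\cup Q$. Therefore $\widetilde Q\subseteq Q$ and $\widetilde N\subseteq N$. The safety of $\widetilde U$ says that $\widetilde U\setminus R$ and all sets $\widetilde U\setminus(A\cup N)$ are feasible. This gives the first two parts of (Inv). The other two follow from $\widetilde U\cap E(S\cup Q)\subseteq U$.

Finally, (3) gives
$$\widetilde q\le t'/4\le(q+t)/4\le q/2,\tag{5}$$
so the loop terminates.

### 3.4 Proof of Lemma 2

We use three order functions, all with weights in $\{0,1\}$:

- $o$ counts all boundary nodes and the crossing edges of $H\setminus D$.
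- $o'$ counts the boundary nodes not in $T$ and the crossing edges of $H\setminus D$.
- $o''$ counts all boundary nodes and the crossing edges of $H\setminus(D\cup F)$.

Thus $o'\le o$ and $o''\le o$. For a cut $Z$, put $\mu(Z)=x(\delta(Z)\setminus(H\setminus F))$.

**Step 1: Witnesses.** For each $e\in F$, fix an end $v_e\in T$. There is a set $A_e\in\mathcal A$ such that $H\setminus A_e$ is feasible but $(H\setminus A_e)-e$ is not. By (1), $e$ crosses a cut $X_e$ that has a node $u_e$ inside and a node $w_e$ outside, with
$$o_{H\setminus A_e}(X_e)=r(u_e,w_e)=:r_e.$$
Negating the cut and swapping $u_e$ with $w_e$ if necessary, we may assume that $v_e$ is outside $X_e$. We call $X_e$ the *witness* of $e$. It satisfies
$$o(X_e)\le k,\qquad o''(X_e)\le r_e-1,\qquad|\Gamma(X_e)|\le k-1.\tag{6}$$

**CLAIM 1.** *Let $Z\le X_e$ be a cut with $u_e$ inside.*

(a) *If every node of $T$ inside $X_e$ is also inside $Z$, then $o'(Z)\ge o'(X_e)$.*

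(b) *If no node of $T$ is inside $Z$, then $o''(Z)\ge r_e-\mu(Z)$.*

PROOF. (a) Let $Z'$ agree with $X_e$ on $T$ and with $Z$ elsewhere. Passing from $Z$ to $Z'$ only moves nodes of $T$ into the boundary, so $o'(Z')\le o'(Z)$.

The cut $Z'$ has $u_e$ inside and $w_e$ outside. Hence $o_{H\setminus A_e}(Z')\ge r_e=o_{H\setminus A_e}(X_e)$. The difference $o_{H\setminus A_e}-o'$ counts only nodes of $T$ and edges of $D$. It therefore depends only on the values of a cut on $T$, where $Z'$ and $X_e$ agree. It follows that $o'(Z')\ge o'(X_e)$.

(b) The node $w_e$ is outside $Z$, and no edge of $D$ crosses $Z$. Since $x\le1$, we get $r_e\le o_x(Z)\le o''(Z)+\mu(Z)$. $\square$

**Step 2: Sampling.** Mark every node of $V$ independently with probability $1/k$. Let $T_1$ be the set of marked nodes of $T$. An edge $e\in F$ *survives* if $u_e$ and $v_e$ are marked and no node of $\Gamma(X_e)$ is marked. By (6), this happens with probability at least
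$$k^{-2}(1-1/k)^{k-1}\ge1/(3k^2).$$
(For $k=1$ the probability is one.)

Fix the marking. We will bound the number of surviving edges. All cuts constructed below are built from constant cuts and witnesses of surviving edges, so their boundaries contain no marked node.

**Step 3: Cells.** We maintain a family of cuts called *cells*. Initially the only cell is the cut with all nodes inside, which has order $0$.

Suppose two nodes of $T_1$ are inside a cell $C$, and the witness $X_e$ of some surviving edge has one of them inside and the other outside. Then we replace $C$ by $C\wedge X_e$ and $C\wedge(-X_e)$. We repeat this as long as possible.

The cells always have disjoint insides, and each node of $T_1$ is inside one of them. Both cells created by a split have a node of $T_1$ inside, so there are at most $|T_1|$ splits. By Lemma 1(b) and (6), the final cells satisfy
$$\sum_C o(C)\le2k|T_1|.\tag{7}$$

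Fix a final cell $C$. Let $T_C$ be the set of nodes of $T$ inside $C$, and let $F_C$ be the set of surviving edges $e$ with $v_e\in T_C$. Since $C$ cannot be split,
$$v_e\text{ is outside }X_f\quad\text{for all }e,f\in F_C.\tag{8}$$

At most $|T_C|+o(C)$ nodes of $T$ are inside $C$ or on its boundary. For each such node that is inside some $X_e$ with $e\in F_C$, select one such witness. Let $W$ be the maximum of $-C$ and the selected witnesses. By construction,
$$\text{every node of $T$ that is inside some $X_e$ with $e\in F_C$ is inside $W$.}\tag{9}$$
By Lemma 1(a) and (6),
$$o(W)\le(k+1)\,o(C)+k|T_C|.\tag{10}$$

**Step 4: A small generating set.** Call $I\subseteq F_C$ *generating* if $F_C\setminus I$ can be ordered so that, for each of its edges $e$, the node $u_e$ is inside $W$ or inside some $X_f$ where $f\in I$ or $f$ precedes $e$. The set $F_C$ itself is generating. Let $I$ be an inclusion-minimal generating set.

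For $e\in I$, the node $u_e$ is not inside $W$ or inside any $X_f$ with $f\in I-e$. Otherwise $I-e$ would be generating, with $e$ placed first. Since $u_e$ is marked, it is outside all these cuts. Hence $u_e$ is inside
$$Z_e=X_e\wedge(-W)\wedge\bigwedge_{f\in I-e}(-X_f).$$
By (9), no node of $T$ is inside $Z_e$.

Put $\mu_C=\sum_{e\in I}\mu(Z_e)$. We apply Claim 1(b), then Lemma 1(c) to $W$ and the cuts $X_e$ with $e\in I$, and then (6):
$$\sum_{e\in I}r_e-\mu_C\ \le\ \sum_{e\in I}o''(Z_e)\ \le\ o''(W)+\sum_{e\in I}(r_e-1).$$
Therefore
$$|I|\le o(W)+\mu_C.\tag{11}$$

We have $Z_e\le-W\le C$. Thus the cuts $Z_e$, taken over all cells, have pairwise disjoint insides. An edge crosses at most two of them, and so
$$\sum_C\mu_C\le2\mu.\tag{12}$$

**Step 5: Absorbing the other witnesses.** Start with $W'=W\vee\bigvee_{e\in I}X_e$. By Lemma 1(a), $o'(W')\le o(W)+k|I|$.

Go through $F_C\setminus I$ in its order, replacing $W'$ by $W'\vee X_e$ each time. When $e$ is processed, $u_e$ is inside $W'$. By (9), Claim 1(a) applies to $W'\wedge X_e$. Hence
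$$o'(W'\vee X_e)\le o'(W')+o'(X_e)-o'(W'\wedge X_e)\le o'(W').$$

The final cut is $(-C)\vee\bigvee_{e\in F_C}X_e$. Every $e\in F_C$ crosses it, because $v_e$ is outside by (8) and the other end of $e$ is inside $X_e$. These edges belong to $H\setminus D$, so $o'$ counts them. With (11), we conclude that
$$|F_C|\le o(W)+k|I|\le(k+1)\,o(W)+k\mu_C.$$

**Step 6: Summation.** Sum over all cells, using (10), (7) and (12). The number of surviving edges is at most
$$(k+1)\big(2k(k+1)|T_1|+k|T|\big)+2k\mu.$$
The expectation of $|T_1|$ is $|T|/k$. Taking expectations gives
$$\frac{|F|}{3k^2}\le(k+1)(3k+2)|T|+2k\mu\le10k^2|T|+2k\mu,$$
which is (2). $\square$

### 3.5 Analysis: Running time

**CLAIM 2.** *If (LP) has a solution, the algorithm makes at most $2m$ calls to $\mathtt{Relieve}$.*

PROOF. We show by induction that a call with parameter $t$ gives rise to at most $m/t$ calls, itself included. This is clear if it makes no recursive call.

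Otherwise, let $q_1,q_2,\dots$ be the values of $q$ at its recursive calls. The $i$th of these calls has parameter at least $q_i$. All $q_i$ exceed $4\ell t$, and $q_{i+1}\le q_i/2$ by (5). In particular $m/t>4\ell$. The number of calls is therefore at most
$$1+\sum_i\frac m{q_i}\le1+\frac{m}{2\ell t}\le\frac mt.$$
The parameters in the main loop are positive integers that fall by a factor of at least four in each round. Summing $m/t$ over them gives at most $2m$. $\square$

The family $\mathcal A$ gains at most one member per level of recursion. Each inclusion-minimal set in Section 3.1 is found by one pass of deletions. Hence each call performs polynomially many maximum flow computations of its own.

Finally, we drop the assumption that (LP) has a solution. The algorithm reports that there is none if $E$ is infeasible, or as soon as a call returns a set violating (3). By Lemma 4, such a report is correct. Apart from the feasibility of $E$, the assumption was used only to establish (3). Thus all other conclusions, including the bound on the number of calls, hold until a report is made. This completes the proof of Theorem 2.

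## 4. EDGE COSTS AND A LOWER BOUND

### 4.1 Proof of Theorem 3

We show that, with probability at least $1/2$, the subgraph built by the decomposition of [4] supports a fractional solution of small degree. Theorem 2 then extracts an integral solution from it.

In an *element-connectivity* instance, requirements are given only between nodes of a terminal set. The paths for a pair must be disjoint in edges and in non-terminal nodes. We use the following result.

**THEOREM 4 (SEE [5]).** *There are an absolute constant $\gamma$ and a polynomial-time algorithm with the following property. Given an element-connectivity instance with nonnegative costs and positive integer degree bounds that has a solution, the algorithm meets all requirements with degrees at most $\gamma B_v$ and cost at most $\gamma$ times the optimum.*

Let $L=\lceil24k^2(k+2)\ln\tau\rceil$. For $i=1,\dots,L$, form a terminal set $V_i$ by including each demand node independently with probability $1/k$, and keep the requirements within $V_i$.

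An optimal solution of our instance solves each of these element-connectivity instances. Theorem 4 therefore gives sets $H_i$ with $c(H_i)\le\gamma\cdot\mathtt{opt}$ and $\deg_{H_i}(v)\le\gamma B_v$.

Consider distinct demand nodes $u,w$ and a set $J$ of at most $k-1$ other demand nodes. There are at most $\tau^{k+1}$ such triples. Call an index $i$ *good* for $(u,w,J)$ if $u,w\in V_i$ and $J\cap V_i=\emptyset$. This has probability at least $1/(3k^2)$.

By the Chernoff bound, a given triple has fewer than $L/(6k^2)$ good indices with probability at most $\exp(-L/(24k^2))\le\tau^{-(k+2)}$. So with probability at least $1/2$, every triple has at least $L/(6k^2)$ good indices. Assume this, and define
$$x_e=\min\Big\{1,\ \frac{6k^2}{L}\,\big|\{i:e\in H_i\}\big|\Big\}.$$
The $x$-degree of each node $v$ is at most $6\gamma k^2B_v$.

To verify (1), let $X$ have $u$ inside and $w$ outside. Let $j$ be the number of crossing edges with $x_e=1$, and put $d=r(u,w)-|\Gamma(X)|-j$. We may assume that $d>0$.

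Let $J$ be the set of demand nodes in $\Gamma(X)$. For each index $i$ that is good for $(u,w,J)$, the boundary of $X$ contains no node of $V_i$. Hence $H_i$ has at least $r(u,w)-|\Gamma(X)|$ crossing edges, and at least $d$ of them have $x_e<1$. Summing over the good indices shows that the crossing edges with $x_e<1$ have total value at least $d$. This proves (1).

Now run the algorithm of Theorem 2 on the graph $(V,\bigcup_iH_i)$ with bounds $\lceil6\gamma k^2\rceil B_v$. If it reports that (LP) has no solution, sample again. The expected number of trials is at most two. The output is feasible and has degrees $O(k^{15})\cdot B_v$. Its cost is at most $\gamma L\cdot\mathtt{opt}=O(k^3\log\tau)\cdot\mathtt{opt}$. $\square$

### 4.2 A multiplicative loss is necessary

The following reduction encodes a covering problem in the edges at one node, in the spirit of [12, 13].

**PROPOSITION 1.** *There is a constant $\rho>1$ such that the following holds for every constant $\sigma$, unless P = NP. No polynomial-time algorithm finds a feasible set with degrees at most $\rho B_v+\sigma$ on all instances with $k=6$ that have a solution.*

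PROOF. Minimum vertex cover in simple cubic graphs is APX-hard [1]. Given such a graph, create two adjacent nodes $s$ and $h$. For every vertex $a$, create nodes $a_0,a_1,a_2$ and the edge $ha_0$. For every edge $f=ab$, create a node $z_f$ adjacent to $s$ and to $a_0,a_1,a_2,b_0,b_1,b_2$. Set $r(z_f,s)=6$ for all $f$, and set all other requirements to zero.

Suppose a subgraph contains neither $ha_0$ nor $hb_0$. Then $z_f$ is separated from $s$ by the edge $z_fs$ together with the four nodes $z_{f'}$ for which $f'$ is adjacent to $f$. So in every feasible set, the edges of the form $ha_0$ define a vertex cover.

Conversely, take the edges $ha_0$ of a vertex cover, together with all edges not of this form. Then $z_f$ has one direct path to $s$, four paths through $a_1,a_2,b_1,b_2$ and the four nodes $z_{f'}$, and one path through $h$. These six paths are internally disjoint.

Give each node other than $h$ its degree in the constructed graph as its bound, and try all values of $B_h$. If the minimum vertex cover has size $\nu$, the instance with $B_h=\nu+1$ has a solution. The assumed algorithm then yields a vertex cover of size at most $\rho(\nu+1)+\sigma$. Instances with bounded $\nu$ can be solved exactly. For $\rho$ close enough to $1$, this contradicts APX-hardness. $\square$
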